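\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\op}{{\rm op}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf SHARP LIMITS OF ENERGY MEASUREMENT\\ UNDER A JACOBI WEIGHT,\\
with transitions at the exponents $-1/4$ and $-1/2$.}

\vspace{4mm}
{\sc Abstract.}
\end{center}

We find the exact order of the minimax risk for estimating the energy of a signal from noisy equispaced samples. The energy is the sum of the squared Fourier--Jacobi coefficients with weights of order $k^\theta$, $\theta\ge0$. The signal lies in a Jacobi--Sobolev ellipsoid of smoothness $s>\max(1/2,\theta/2)$, and the Jacobi exponents satisfy $-1<\alpha\le\beta\le0$. The nonparametric term of the rate changes at $\alpha=-1/4$, and root-$n$ accuracy is impossible for $\alpha\le-1/2$.

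For $\alpha>-1/2$ and sub-Gaussian noise with a known bound, we also find the exact order of the price of adaptation to $s$.

For $-1/2<\alpha<-1/4$ and $\max(1,\theta)<s<\theta+|\alpha|$, no estimator satisfies the risk bound stated by Ostrovsky and Sirota, even if its constant may depend on the signal.

\section{Introduction. Statement of problem}

A continuous signal $f$ on $[-1,1]$ is sampled on a uniform grid:
\[
\xi_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=\frac{2i-n-1}{n-1},\qquad i=1,\ldots,n. \tag{0}
\]
Here $n\ge15$, $\sigma>0$, and the errors $\epsilon_i$ are independent with mean zero and variance one.

To give extra importance to the ends of the interval, Ostrovsky and Sirota \cite{OS} expand $f$ in the polynomials orthonormal for the weight
\[
\gamma(x)=(1-x)^\alpha(1+x)^\beta,
\]
with $\alpha,\beta\in(-1/2,0]$. They measure the energy $\sum w(k)c^2(k)$, where $c(k)$ are the coefficients of $f$ and $w(k)\asymp k^\theta$. Suppose that $\sum w^2(k)c^2(k)<\infty$ and that the tail of the energy beyond $N$ has order $N^{-2\Delta}$. Their Theorem 4 then states that an adaptive estimator has mean squared error at most
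\[
C\max\left(n^{-1},\ n^{-4\Delta/(2\Delta+\theta+1/2)}\right). \tag{1}
\]
This is the classical rate, and it does not involve the weight.

{\bf We determine how singular the weight may be before accuracy is lost, and how much is then lost. The first threshold is $-1/4$, which lies inside the range considered in \cite{OS}.}

\vspace{2mm}
Without a weight, the minimax rates are due to Bickel and Ritov \cite{BR}, Donoho and Nussbaum \cite{DN} and Fan \cite{Fan}. Efromovich and Low \cite{EL} showed that adaptation replaces $1/n$ by $\sqrt{\log n}/n$ in the nonparametric term; see also \cite{LM}, \cite{Kl}. Later work treats independent coefficients with unequal variances \cite{BM}, \cite{LLM}, and spectral energies on the sphere \cite{Du}. A singular weight acts like a degenerate design, for which recovery of $f$ itself is studied in \cite{Ga}, \cite{APS}. In the latter paper the transition comes when the reciprocal of the design density stops being integrable, which corresponds to $\alpha=-1/2$.

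These results do not cover the energy in model (0). Here the empirical coefficients are correlated, and near $\pm1$ the grid resolves degrees only up to order $\sqrt n$. Borrowed techniques are credited where they are used.

\section{Notations and definitions}

{\bf 1. Jacobi spaces and energy.} Let $-1<\alpha\le\beta\le0$; the ordering is no restriction, by reflection. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma\,dx)$. Let $\phi_k$, $k\ge1$, be the orthonormal polynomial of degree $k-1$ with $\phi_k(1)>0$. Let $P_N$ be the orthogonal projection onto $\Pi_N={\rm span}(\phi_1,\ldots,\phi_N)$. With $c(k)=(f,\phi_k)$ and fixed $R>0$, put
\[
\|f\|_s^2=\sum_k k^{2s}c^2(k),\qquad \cE_s=\{f\in C[-1,1]:\|f\|_s\le R\}.
\]
Fix any positive sequence $w(k)\asymp k^\theta$. The energy and the tails are
\[
W(f)=\sum_k w(k)c^2(k),\quad \rho(N)=\sum_{k>N}c^2(k),\quad \rho_w(N)=\sum_{k>N}w(k)c^2(k).
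\]
{\it Throughout the paper}
\[
\theta\ge0,\qquad s>\max(1/2,\theta/2),\qquad p=2s-\theta,\qquad a=2|\alpha|.
\]
On $\cE_s$ we have $\rho_w(N)\le CN^{-p}$, so $p$ plays the role of $2\Delta$.

\vspace{3mm}
{\bf 2. Loss and noise.} Write $|X|_y=(\E|X|^y)^{1/y}$. All lower bounds are proved for Gaussian errors with known $\sigma$. For such errors the minimax risk is
\[
r_n(s)=\inf_T\sup_{f\in\cE_s}|T-W(f)|_2,
\]
where $T$ runs over all estimators. The nonadaptive upper bounds hold for every error distribution allowed in (0). The adaptive one requires
\[
\PP(|\epsilon_i|>u)\le2\exp(-u^2/Q^2),\qquad u>0, \tag{2}
\]
and known upper bounds for $\sigma$ and $Q$.

Positive constants $c,C$ may depend on $\alpha,\beta,w,s,R,\sigma,Q$. They never depend on $n$, on $f\in\cE_s$, on a degree or on the order of a moment. All risk bounds are meant for large $n$.

\vspace{3mm}
{\bf 3. Critical degrees.} Put
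\[
V(N)=\Big(\sum_{j=1}^N(N/j)^{2a}\Big)^{1/2}\asymp
\begin{cases}
N^{1/2},&a<1/2,\\
(N\log(eN))^{1/2},&a=1/2,\\
N^a,&a>1/2,
\end{cases} \tag{3}
\]
\[
H(N,y)=\frac{V(N)\sqrt y+N^ay}{n}.
\]
The function $V$ increases, and $V(N)\ge\max(N^{1/2},N^a)$. For $1\le y\le1+\log n$, let $N(y)$ be the largest integer $N\in[1,\sqrt n]$ with $H(N,y)\le N^{-2s}$.

\section{Nonadaptive and adaptive energy estimators}

{\bf 1. Known smoothness.} Discard $x_1$ and $x_n$, and split the other nodes by the parity of the index. Let $J_i$ be the set of points of $[-1,1]$ closer to $x_i$ than to any other retained node of the same parity. Define two independent step functions
\[
Y_r=\sum_{1<i<n,\ i\equiv r\ ({\rm mod}\ 2)}\xi_i\,{\bf 1}_{J_i},\qquad r=1,2,
\]
and the estimator
\[
W_N=\sum_{k=1}^N w(k)\,(Y_1,\phi_k)(Y_2,\phi_k). \tag{4}
\]
Sample splitting is classical in this subject \cite{BR}. Here it removes the need to estimate $\sigma$.

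\vspace{3mm}
{\bf 2. Unknown smoothness.} Let $M_0$ be the largest integer $M\le\sqrt n$ with $M^\theta V(M)\le\sqrt n$. For those $l\ge0$ with $M_l:=2^lM_0\le\sqrt n$, put
\[
\pi_l=\Lambda M_l^\theta H(M_l,l+1),\qquad \hat W=\max_l\,(W_{M_l}-\pi_l). \tag{5}
\]
Here $\Lambda$ is a sufficiently large constant, depending only on $\alpha,\beta,w$ and the bounds for $\sigma,Q$. Thus $\hat W$ uses neither $s$ nor $R$. The idea of maximizing penalized estimates is due to Laurent and Massart \cite{LM}.

\section{Main results}

{\bf Theorem 1.} {\it Let $\alpha>-1/2$. Then $r_n(s)\asymp\psi_n:=n^{-1/2}+N(1)^{-p}$, and $W_{N(1)}$ attains this rate. Explicitly,}
\[
r_n(s)\asymp n^{-1/2}+n^{-p/2}+
\begin{cases}
n^{-p/(2s+1/2)},&\alpha>-1/4,\\
(\sqrt{\log n}/n)^{p/(2s+1/2)},&\alpha=-1/4,\\
n^{-p/(2s+2|\alpha|)},&\alpha<-1/4.
\end{cases} \tag{6}
\]

The rate is $n^{-1/2}$ for $s>s_0$ and polynomially slower for $s<s_0$, where
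\[
s_0=\max\left(\theta+\tfrac14,\ \theta+|\alpha|,\ \tfrac{\theta+1}2\right).
\]
The first entry is classical, the second comes from the weight, and the third from the grid.

The bound (1) concerns a fixed signal with regular tails, so a minimax bound alone does not contradict it. The next theorem does.

\vspace{3mm}
{\bf Theorem 2.} {\it Let $-1/2<\alpha<-1/4$ and $\max(1,\theta)<s<\theta+|\alpha|$, and let the errors be Gaussian. For every sequence of estimators $T_n$ there is a signal $f\in C[-1,1]$, not depending on $n$, such that
\[
\begin{gathered}
\rho(N)\asymp N^{-2s},\qquad \rho_w(N)\asymp N^{-p},\qquad \sum_k w^2(k)c^2(k)<\infty,\\
0<\liminf_{N\to\infty}\frac{\rho(2N)}{\rho(N)}\le\limsup_{N\to\infty}\frac{\rho(2N)}{\rho(N)}<1,
\end{gathered} \tag{7}
\]
and}
\[
\limsup_{n\to\infty}\ n^{2p/(2s+2|\alpha|)}\,\E(T_n-W(f))^2>0. \tag{8}
\]

By (7), this signal satisfies the hypotheses of \cite[Theorem 4]{OS} with $2\Delta=p$, as well as conditions (7a) and (11a) of that paper. The exponent in (8) is smaller than both exponents in (1).

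For example, take $\alpha=\beta=-0.45$, $s=9/4$ and
\[
W(f)=\int_{-1}^1\left[f^2+(1-x^2)(f')^2\right]\gamma\,dx,
\]
for which $\theta=2$. Then (1) promises mean squared error $O(1/n)$, whereas (8) gives at least $c\,n^{-25/27}$ infinitely often.

To describe adaptation, put
\[
y_n=1+\max\left(0,\log(nN(1)^{-2p})\right),\qquad \bar\psi_n=n^{-1/2}+N(y_n)^{-p}.
\]

{\bf Theorem 3.} {\it Let $\alpha>-1/2$.

{\rm (a)} Under {\rm (2)}, for every $s>\max(1/2,\theta/2)$ and $R>0$,
\[
\sup_{f\in\cE_s}|\hat W-W(f)|_2\le C\bar\psi_n.
\]

{\rm (b)} Let the errors be Gaussian. Suppose that, at the signal $f=0$,
\[
\E_0T_n^2\le A\,\psi_n^{2(1-\varepsilon)}n^{-\varepsilon} \tag{9}
\]
for some $A<\infty$ and $\varepsilon\in(0,1]$. Then $\sup_{f\in\cE_s}|T_n-W(f)|_2\ge c\bar\psi_n$, where $c$ also depends on $A$ and $\varepsilon$.}

\vspace{2mm}
Condition (9) holds for any estimator that has root-$n$ accuracy on some ellipsoid. If $s<s_0$, it also holds for any estimator that is minimax up to logarithmic factors on one smoother ellipsoid. In this sense $\bar\psi_n$ is the optimal adaptive rate.

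For $s<s_0$ we have $y_n\asymp\log n$, and (3) gives
\[
\bar\psi_n\asymp n^{-p/2}+
\begin{cases}
(\sqrt{\log n}/n)^{p/(2s+1/2)},&\alpha>-1/4,\\
(\log n/n)^{p/(2s+2|\alpha|)},&\alpha\le-1/4.
\end{cases} \tag{10}
\]
So the factor $\sqrt{\log n}$ of \cite{EL} becomes $\log n$ at the same threshold.

For $s\ge s_0$ we have $\bar\psi_n\asymp\psi_n\asymp n^{-1/2}$, with one exception. If $\alpha=-1/4$, $\theta\ge1/2$ and $s=\theta+1/4$, then
\[
\psi_n\asymp n^{-1/2}(\log n)^{1/4},\qquad \bar\psi_n\asymp n^{-1/2}(\log n\,\log\log n)^{1/4}.
\]

\section{Energy estimation for stronger singularities}

Now let $-1<\alpha\le-1/2$, a range that includes the Chebyshev weight. We leave out a boundary layer and use least squares. Take $N=N(1)\asymp n^{1/(2s+a)}$ and
\[
I=\{x:\sqrt{1-x^2}\ge\kappa/N\},
\]
where $\kappa=\kappa(\alpha,\beta)>0$ is small enough. Let $F_r\in\Pi_N$ minimize $\|{\bf 1}_I(Y_r-F_r)\|$. Define $\tilde W$ by (4) with $F_r$ in place of $Y_r$. Put
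\[
\ell_n=\begin{cases}\sqrt{\log n/n},&\alpha=-1/2,\\ n^{-(s+1+\alpha)/(2s+2|\alpha|)},&\alpha<-1/2.\end{cases}
\]

{\bf Theorem 4.} {\it Let $-1<\alpha\le-1/2$. Then
\[
r_n(s)\asymp
\begin{cases}
n^{-p/(2s+2|\alpha|)},&s<\theta+1+\alpha,\\
\ell_n\sqrt{\log n},&s=\theta+1+\alpha,\\
\ell_n,&s>\theta+1+\alpha,
\end{cases} \tag{11}
\]
and $\tilde W$ attains this rate. In particular, $\sqrt n\,r_n(s)\to\infty$ for every $s$.}

\section{Proofs}

Write $m=\sqrt n$, $\delta(x)=\sqrt{1-x^2}$ and $x=\cos t$. Note that $\gamma\le C\delta^{-a}$ and $|dx|/\delta=dt$. For $M=1,2,4,\ldots$, let $f^{[M]}=\sum_{M\le k<2M}c(k)\phi_k$.

\vspace{3mm}
{\bf 1. Polynomial inequalities.} We use three classical facts.

First, the operator $\cL g=-\gamma^{-1}(\gamma\delta^2g')'$ satisfies
\[
\cL\phi_k=\lambda_k\phi_k,\qquad \lambda_k=(k-1)(k+\alpha+\beta)\le k^2,\qquad 1+\lambda_k\asymp k^2;
\]
see \cite[Theorem 4.2.1]{Sz}. Hence $\|\delta g'\|^2=(\cL g,g)\le\|g\|_1^2$ for smooth $g$.

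Second, the Mehler--Heine formula \cite[Theorem 8.1.1]{Sz} gives
\[
\phi_k(\cos t)\ge ck^{\alpha+1/2},\qquad 0\le t\le c/k. \tag{12}
\]

Third, the function $K_M=\sum_{k\le M}\phi_k^2$ satisfies
\[
K_M(x)\le CM(\sqrt{1-x}+1/M)^{-2\alpha-1}(\sqrt{1+x}+1/M)^{-2\beta-1}; \tag{13}
\]
see \cite[Theorem 6.3.28]{Ne}. Since $\alpha\le\beta$, it follows that
\[
K_M\gamma\le CM\delta^{-1}\min(1,M\delta)^{1-a}. \tag{14}
\]
Integrating in $t$, we obtain for $0\le v<2-a$ and $0<\kappa\le1$
\[
\int_{\delta\le\kappa/M}\delta^{-v}K_M\gamma\,dx\le C\kappa^{2-a-v}M^v. \tag{15}
\]
Also $q^2\le\|q\|^2K_M$ for $q\in\Pi_M$. Applied to the blocks $f^{[M]}$, this shows that the expansion of $f\in\cE_s$ converges to $f$ locally uniformly in $(-1,1)$, since $s>1/2$.

For a given $N$, put $\|q\|_*=\|(\delta+1/N)^{-a/2}q\|$. Let $\Gamma_*$ be the operator on $\Pi_N$ with quadratic form $\|q\|_*^2$. If $a<1$, let $\Gamma$ be the one with form $\|\delta^{-a/2}q\|^2$.

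\vspace{2mm}
{\bf Lemma 1.} {\it {\rm (a)} For fixed $0\le v<2-a$ and every polynomial $q$, we have $\|\delta^{-v/2}q\|\le C\|q\|_{v/2}$.

{\rm (b)} Both $\Gamma$ and $\Gamma_*$ have operator norm at most $CN^a$ and Hilbert--Schmidt norm at most $CV(N)$.}

\vspace{2mm}
{\it Proof.} (a) Splitting at $\delta=1/M$ and using (15) gives $\|\delta^{-v/2}q\|\le CM^{v/2}\|q\|$ on $\Pi_M$. We may assume $v>0$. Apply this bound with exponents $v\pm\varepsilon\in(0,2-a)$. For dyadic $M\le M'$, the Cauchy--Schwarz inequality gives
\[
\int\delta^{-v}|q^{[M]}q^{[M']}|\gamma\,dx\le C(M/M')^{\varepsilon/2}\|q^{[M]}\|_{v/2}\|q^{[M']}\|_{v/2}.
\]
Summation over $M,M'$ proves (a).

(b) Split either form into its integrals over $\delta\le1/N$ and $\delta>1/N$. The first part is nonnegative and has trace at most $CN^a$, by (15) with $v=a$ for $\Gamma$ and $v=0$ for $\Gamma_*$. The second part has operator norm at most $N^a$. By Bessel's inequality and (14), its squared Hilbert--Schmidt norm is at most
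\[
\int_{\delta>1/N}\delta^{-2a}K_N\gamma\,dx\le CN\int_{1/N}^{\pi/2}t^{-2a}dt\le CV^2(N).\qquad\Box
\]

\vspace{2mm}
{\bf 2. Discretization.} Let $S_rf$ be the step function $Y_r$ with $\xi_i$ replaced by $f(x_i)$. Write
\[
Y_r=f+e_r+Z_r,\qquad e_r=S_rf-f,\qquad d=1+m\delta.
\]

{\bf Lemma 2.} {\it For $f\in\cE_s$ we have $\|d^{1/2}e_r\|\le Cm^{-\min(s,1)}$.}

\vspace{2mm}
{\it Proof.} We first show that every polynomial $q$ satisfies
\begin{align*}
\|d^{1/2}(S_rq-q)\|^2&\le Cm^{-2}\|\delta q'\|^2, \tag{16}\\
\|d^{1/2}(S_rq-q)\|^2&\le C\left(\|q\|^2+m^{-1}\|q\|\,\|\delta q'\|\right). \tag{17}
\end{align*}
Let $\tau=2/(n-1)$. A cell $J$ that does not touch $\pm1$ has length $2\tau$. On it, $\gamma$ and $\delta$ are constant up to bounded factors, and $1\le d\le Cm\delta$. Moreover, on $J$,
\[
|S_rq-q|^2\le\min\Big(2\tau\int_J(q')^2dx,\ 4\int_J|qq'|\,dx\Big).
\]
The second bound follows from $(u-v)^2\le2\big|u|u|-v|v|\big|$. Multiply by $d\gamma$, integrate and sum over these cells. Using $d\le Cm^2\delta^2$ for (16) and $d\le Cm\delta$ for (17), we get the required contributions.

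Now take the end cell $J=[x_i-\tau,1]$, where $\tau\le1-x_i\le2\tau$. The other end is treated in the same way. On $J$ we have $d\le C$. The part $J'=[x_i-\tau,x_i]$ is treated as above. On the rest, Hardy's inequality gives
\[
\int_{x_i}^1(q-q(x_i))^2(1-x)^\alpha dx\le\frac4{(1+\alpha)^2}\int_{x_i}^1(q')^2(1-x)^{\alpha+2}dx.
\]
Since $(1-x)^2\le Cm^{-2}\delta^2$ there, (16) follows. For (17), combine $|S_rq-q|^2\le2q^2+2q^2(x_i)$ with
\[
q^2(x_i)\le\tau^{-1}\int_{J'}q^2dx+2\int_{J'}|qq'|\,dx,\qquad \int_J\gamma\,dx\le C\tau\min_{J'}\gamma,
\]
and with $\tau\le C\delta/m$ on $J'$.

If $s\ge1$, apply (16) to $P_Mf$ and let $M\to\infty$. These polynomials converge in norm and at the retained nodes. If $1/2<s<1$, apply (16) to the blocks with $M\le m$ and (17) to the others:
\[
\|d^{1/2}e_r\|\le C\sum_{M\ {\rm dyadic}}M^{-s}\min\left(M/m,\ (M/m)^{1/2}\right)\le Cm^{-s}.\qquad\Box
\]

\vspace{2mm}
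{\bf 3. The stochastic error.} The Cauchy--Schwarz inequality gives, for the cells of either parity,
\[
\sum_i\Big(\int_{J_i}g\gamma\,dx\Big)^2\le\frac Cn\int g^2\gamma^2dx\le\frac Cn\|\delta^{-a/2}g\|^2. \tag{18}
\]
Call $y$ {\it admissible} if $y=2$, or if $y\ge2$ and (2) holds. Let $\epsilon',\epsilon''$ be the error vectors of the two parities. For admissible $y$ and any matrix $A$,
\[
\begin{gathered}
|(g,Z_r)|_y\le C\sqrt{y/n}\,\|\delta^{-a/2}g\|,\\
|(\epsilon')^{\top}A\epsilon''|_y\le C\left(\sqrt y\,\|A\|_\HS+y\|A\|_\op\right).
\end{gathered} \tag{19}
\]
For $y=2$ these are variance computations, using (18). Under (2), the first is the moment bound for sub-Gaussian sums, and the second is the moment form of the Hanson--Wright inequality \cite{RV}.

\vspace{2mm}
{\bf Lemma 3.} {\it Let $a<1$, $N\le M\le m$ and $f\in\cE_s$, and let $y$ be admissible. Then
\[
|W_N-W(P_Nf)|_y\le C_0M^\theta H(M,y)+C\left(M^{-p}+\sqrt{y/n}\right),
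\]
where $C_0$ does not depend on $s$ or $R$.}

\vspace{2mm}
{\it Proof.} Let $Dg=\sum_{k\le N}w(k)(g,\phi_k)\phi_k$. Then
\begin{align*}
W_N-W(P_Nf)={}&\left[(Df,e_1+e_2)+(De_1,e_2)\right]\\
&+\left[(D(f+e_1),Z_2)+(D(f+e_2),Z_1)\right]+(DZ_1,Z_2).
\end{align*}
Put $B=M^{-p}+M^\theta/n$. For $v\ge0$,
\[
\|Df\|_v\le C(1+M^{\theta+v-s}),\qquad M^\theta m^{-2\min(s,1)}\le B.
\]
Lemma 2 gives $|(De_1,e_2)|\le CB$. Together with Lemma 1(a) for $v=1$, it also gives
\begin{align*}
|(Df,e_r)|&\le m^{-1/2}\|\delta^{-1/2}Df\|\,\|d^{1/2}e_r\|\\
&\le Cm^{-1}+Cm^{-\min(s,1)}M^{\theta-s}\le C(n^{-1/2}+B).
\end{align*}

By Lemma 1(a) for $v=a$,
\[
\|\delta^{-a/2}D(f+e_r)\|\le C\left(1+(M^{\theta+a}B)^{1/2}\right).
\]
So by (19) the second bracket has $y$-norm at most $C\sqrt{y/n}+M^{\theta+a}y/n+CB$.

For the last term, put $U_rz=P_N\sum_iz_i{\bf 1}_{J_i}$, summing over parity $r$. By (18), $U_rU_r^*\le C\Gamma/n$. The matrix of the bilinear form is $A=\sigma^2U_1^*DU_2$. H\"older's inequality for Schatten norms and Lemma 1(b) give
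\[
\|A\|_\HS\le\sigma^2\|D\|_\op\|U_1U_1^*\|_\HS^{1/2}\|U_2U_2^*\|_\HS^{1/2}\le CM^\theta V(M)/n.
\]
Likewise $\|A\|_\op\le CM^{\theta+a}/n$. These two constants do not involve $s$ or $R$. Now apply (19). Finally, the term $CM^\theta/n$ coming from $B$ is at most $M^{\theta+1/2}/n+C'/n$. \hfill$\Box$

\vspace{3mm}
{\bf 4. Test signals.} Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. For $1\le j\le N$ put
\[
h_j(\cos t)=\kappa_j\chi(Nt-j),\qquad g_j=\cL h_j/\|\cL h_j\|,
\]
where $\kappa_j>0$ is chosen so that $\|h_j\|=1$. For different $j$ the supports are disjoint, and all of them lie in $0<t<2$. There $\gamma\,|dx|\asymp t^{1-a}dt$, so
\[
\kappa_j^2\asymp N(j/N)^{a-1},\qquad \int h_j\gamma\,dx\asymp1/\kappa_j. \tag{20}
\]

{\bf Lemma 4.} {\it Let $g=\sum z_jg_j$ and $h=\sum z_jh_j$, and let $|z|$ be the Euclidean norm. For fixed $v\ge0$,
\[
\|g\|_v+\|h\|_v\le CN^v|z|,\qquad W(g)\ge cN^\theta|z|^2,\qquad \sup|g_j|\le C\kappa_j.
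\]
If $N\le m$, then also}
\[
\sum_i\left(g_j^2(x_i)+h_j^2(x_i)\right)\le Cn(j/N)^a. \tag{21}
\]

{\it Proof.} In the angular variable,
\[
\cL=-\partial_t^2-\frac{\alpha-\beta+(\alpha+\beta+1)\cos t}{\sin t}\,\partial_t.
\]
On the supports, the $l$-th derivative of this fraction is $O(N^{l+1})$. Hence $|\cL^lh_j|\le C_lN^{2l}\kappa_j$ and $\|\cL^lh_j\|\le C_lN^{2l}$. In the other direction,
\[
\|\cL h_j\|\ge(\cL h_j,h_j)=\|\partial_th_j\|^2\ge cN^2.
\]
This bounds $\sup|g_j|$. Since the supports are disjoint, it also bounds $\|g\|_v$ and $\|h\|_v$ for even integers $v$. H\"older's inequality gives the other values of $v$.

Next, $\|g\|=|z|$, and $g=\cL u$ with $\|u\|\le CN^{-2}|z|$. Thus, for a small fixed $\varepsilon>0$,
\[
\sum_{k\le\varepsilon N}(g,\phi_k)^2\le(\varepsilon N)^4\|u\|^2\le|z|^2/2.
\]
This gives the bound for $W(g)$.

Finally, the $j$-th support lies in an $x$-interval of length $O(j/N^2)$. If $N\le m$, this interval contains at most $Cnj/N^2$ nodes, and (21) follows from (20). \hfill$\Box$

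\vspace{2mm}
In the next lemma the unequal amplitudes follow \cite[Proposition 1]{LLM}. Constraining the risk at one signal is the method of \cite{BL}, \cite{EL}.

\vspace{2mm}
{\bf Lemma 5.} {\it There are $c_1,C_1,\eta_0>0$ with the following property. Let the errors be Gaussian, $1\le y\le1+\log n$, $0<\eta\le\eta_0$ and $\zeta=c_1\eta N(y)^{-p}$. Then}
\[
\E_0T^2\le\zeta^2e^{-C_1\eta y}/16\quad\Longrightarrow\quad\sup_{f\in\cE_s}\E(T-W(f))^2\ge\zeta^2/8.
\]

{\it Proof.} We construct a prior on $\cE_s\cap\{W\ge\zeta\}$ whose mixture law $\bar\PP$ has likelihood ratio $L=d\bar\PP/d\PP_0$ with $\E_0L^2\le e^{C_1\eta y}$. This suffices. Indeed, the hypothesis then gives
\[
\bar\PP(T\ge\zeta/2)\le\left(\E_0L^2\cdot4\zeta^{-2}\E_0T^2\right)^{1/2}\le1/2,
\]
and on the complementary event the error is at least $\zeta/2$.

In each case below $f=\sum z_jg_j$, with $N\asymp N(y)$ and $|z|^2=\eta N^{-2s}$. By Lemma 4, $f\in\cE_s$ and $W(f)\ge\zeta$ if $\eta_0$ and $c_1$ are small.

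If $N(y)=\lfloor m\rfloor$, take $N=2\lceil m\rceil$ and $f=\sqrt\eta N^{-s}g_1$. This signal is supported in $0<1-x\le2/N^2\le1/(2n)$. It vanishes at all nodes, so $L=1$.

Otherwise take $N=N(y)$. Maximality of $N$ gives $H(N,y)\ge2cN^{-2s}$, so one of two cases occurs.

(i) $N^ay/n\ge cN^{-2s}$. Take $f=\sqrt\eta N^{-s}g_1$. By (21),
\[
\E_0L^2=\exp\Big(\sigma^{-2}\sum_if^2(x_i)\Big)\le\exp(C\eta nN^{-2s-a})\le e^{C_1\eta y}.
\]

(ii) $V(N)\sqrt y/n\ge cN^{-2s}$. Give the $z_j$ independent symmetric signs, with
\[
z_j^2=\eta N^{-2s}(N/j)^{2a}/V^2(N).
\]
The supports are disjoint and $\cosh u\le e^{u^2/2}$, so (21) gives
\[
\E_0L^2=\prod_j\cosh\Big(\frac{z_j^2}{\sigma^2}\sum_ig_j^2(x_i)\Big)\le\exp\Big(\frac{C\eta^2n^2N^{-4s}}{V^2(N)}\Big)\le e^{C_1\eta y}.\quad\Box
\]

We also use Le Cam's {\it two-point bound}. Suppose $\sum_i(f-g)^2(x_i)\le C$. Then, at one of the two signals, any estimator errs by at least $|W(f)-W(g)|/2$ with probability at least $c$.

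Apply this to $\eta(f_0\pm h)$, where $(f_0,\phi_k)=(u,\phi_k)/w(k)$ and $\eta$ is a small constant. For a polynomial $u$ and a smooth $h$ we obtain
\[
\|u\|_{s-\theta}+\|h\|_s+\sum_ih^2(x_i)\le C\quad\Longrightarrow\quad r_n(s)\ge c\,|(u,h)|. \tag{22}
\]

\vspace{2mm}
{\bf 5. Proof of Theorem 1.} For the upper bound use Lemma 3 with $N=M=N(1)$ and $y=2$, together with $\rho_w(N)\le CN^{-p}$. Lemma 5 with $y=1$ gives $r_n(s)\ge cN(1)^{-p}$, because $0\in\cE_s$. Taking $u=1$ and $h=n^{-1/2}$ in (22) gives $r_n(s)\ge cn^{-1/2}$. Formula (6) follows from (3). \hfill$\Box$

\vspace{3mm}
{\bf 6. Proof of Theorem 2.} We use a random series, as in the individual lower bounds of \cite{AGK}. For $l\ge1$, let $u_l=2^{-ls}g_1$, where $g_1$ is built with $N=2^l$. Put
\[
f_0=\sum_kk^{-s-1/2}\phi_k,\qquad f_\omega=f_0+\eta\sum_{l\ge1}\omega_lu_l,\qquad \omega_l\in\{-1,0,1\}.
\]
By (13), $K_M\le CM^2$, so $\sup|f_0^{[M]}|\le CM^{1-s}$. By Lemma 4 and (20), $\sup|u_l|\le C2^{l(1-s)}$. Since $s>1$, every $f_\omega$ is continuous on $[-1,1]$.

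Lemma 4 with $v=0$ and $v=s+1$ gives
\[
\sum_l\|u_l-P_Nu_l\|\le C\sum_l\min(2^{-ls},2^lN^{-s-1})\le CN^{-s}.
\]
Also $\|f_0-P_Nf_0\|^2\sim N^{-2s}/(2s)$. Hence the limit points of $2sN^{2s}\rho(N)$ for $f_\omega$ lie in $[1-C\eta,1+C\eta]$. Fix $\eta$ small. The assertions about $\rho$ in (7) then hold for every $\omega$. The other two follow by dyadic summation, since $\theta<s$.

Let $n_l=\lceil2^{l(2s+a)}\rceil$, so that $2^l\le\sqrt{n_l}$. By (21), $\sum_iu_l^2(x_i)\le C$ on the grid of size $n_l$. Fix all coordinates of $\omega$ except $\omega_l$. The second difference of $W(f_\omega)$ in $\omega_l$ equals $2\eta^2W(u_l)\ge c2^{-lp}$. Therefore two adjacent values of $\omega_l$ give energies that differ by at least half this amount. By the two-point bound,
\[
\E(T_{n_l}-W(f_\omega))^2\ge c\,2^{-2lp} \tag{23}
\]
for at least one of the three values of $\omega_l$.

Let the $\omega_l$ be independent and uniform. For each $l$, (23) holds with probability at least $1/3$. By Fatou's lemma, it holds for infinitely many $l$ with probability at least $1/3$. Any such $\omega$ gives (8). \hfill$\Box$

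\vspace{3mm}
{\bf 7. Proof of Theorem 3.} (a) Fix $\Lambda\ge4e(\theta+2)C_0$. Since $a<1$, (3) gives $c2^{l/2}V(M)\le V(2^lM)\le C2^lV(M)$. By the definition of $M_0$,
\[
\begin{gathered}
M_l^\theta V(M_l)/n\ge c2^{l/2}n^{-1/2},\quad \pi_l\ge c2^{l/2}\sqrt{(l+1)/n}\qquad(l\ge1),\\
\pi_l\le C(l+1)2^{(\theta+1)l}n^{-1/2}\qquad(l\ge0).
\end{gathered} \tag{24}
\]
Fix a level $j$. Put $B_j=n^{-1/2}+M_j^{-p}+\pi_j$ and $X_l=W_{M_l}-W(P_{M_l}f)$. Since $W(P_{M_l}f)\le W(f)$,
\[
X_j-CB_j\le\hat W-W(f)\le\max_{l\le j}|X_l|+\max_{l>j}(|X_l|-\pi_l)_+. \tag{25}
\]

For $l\le j$, Lemma 3 with $M=M_j$ and (24) give $|X_l|_{j+2}\le CB_j$. Hence the first maximum in (25) has $2$-norm at most $C(j+1)^{1/(j+2)}B_j\le C'B_j$.

For $l>j$, use Lemma 3 with $M=M_l$ and $y=2(\theta+2)(l+1)$. By (24),
\[
e|X_l|_y\le\pi_l/2+C\left(M_j^{-p}+\sqrt{(l+1)/n}\right)\le\pi_l+C'B_j=:t_l.
\]
Therefore
\[
\E(|X_l|-t_l)_+^2\le t_l^{2-y}\,\E|X_l|^y\le t_l^2\,e^{-2(\theta+2)(l+1)}.
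\]
By (24), these bounds sum to at most $CB_j^2$. So the second maximum in (25) also has $2$-norm at most $CB_j$. We have proved that $|\hat W-W(f)|_2\le CB_j$ for every $j$.

It remains to choose $j$. If $N(y_n)<2M_0$, then $B_0\le C\bar\psi_n$. Otherwise take $j\ge1$ with $M_j\le N(y_n)<2M_j$. Since $N(y_n)\le N(1)$,
\[
c2^{j/2}n^{-1/2}\le M_j^\theta V(M_j)/n\le N(1)^{-p}.
\]
Thus $j+1\le Cy_n$. It follows that $\pi_j\le CN(y_n)^{-p}$ and $B_j\le C\bar\psi_n$.

(b) Since $n\psi_n^2\asymp e^{y_n}$, condition (9) gives $\E_0T_n^2\le CA\psi_n^2e^{-\varepsilon y_n}$. Fix $\eta\le\eta_0$ with $C_1\eta\le\varepsilon/2$. If $y_n>1$, then $\psi_n\le\bar\psi_n\le2N(y_n)^{-p}$. So the hypothesis of Lemma 5 holds with $y=y_n$ whenever $y_n$ exceeds some constant $y_*$, and the claim follows.

Suppose instead that $y_n\le y_*$. For $N\le N(1)$ we have $N^{2s}H(N,y_n)\le y_*(N/N(1))^{2s}$. Hence $N(y_n)\asymp N(1)$, and Theorem 1 gives the claim. \hfill$\Box$

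\vspace{3mm}
{\bf 8. Proof of Theorem 4.} Here $a\ge1$ and $N^{2s+a}\asymp n$.

{\it Upper bound.} By (15), we can choose $\kappa\le1$ so that $\|{\bf 1}_{I^c}q\|^2\le\|q\|^2/2$ on $\Pi_N$. The operator $Gq=P_N({\bf 1}_Iq)$ on $\Pi_N$ then satisfies $1/2\le G\le1$, and $F_r=G^{-1}P_N({\bf 1}_IY_r)$.

For $q\in\Pi_N$ put $\tilde q=G^{-1}q$. Then $\tilde q-q=G^{-1}P_N({\bf 1}_{I^c}q)$, so
\[
\|\tilde q\|_*\le\|q\|_*+2N^{a/2}\|{\bf 1}_{I^c}q\|\le C\|q\|_*.
\]
Let $X_r=F_r-P_Nf$. Since $f-P_Nf$ is orthogonal to $\tilde q$,
\[
(X_r,q)=-(f-P_Nf,{\bf 1}_{I^c}\tilde q)+(e_r,{\bf 1}_I\tilde q)+(Z_r,{\bf 1}_I\tilde q).
\]
The first term is at most $CN^{-s-a/2}\|\tilde q\|_*$ in absolute value. By Lemma 2, the second is at most $Cm^{-1}\|\delta^{-1/2}{\bf 1}_I\tilde q\|\le Cm^{-1}\|\tilde q\|_*$. By (19), the third has $2$-norm at most $Cm^{-1}\|\tilde q\|_*$. Thus
\[
\E(X_r,q)^2\le Cn^{-1}\|q\|_*^2.
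\]
In other words, the second moment operator $\Sigma_r$ of $X_r$ is at most $C\Gamma_*/n$. With $D$ as in Lemma 3, independence and Lemma 1(b) give
\[
\E(DX_1,X_2)^2={\rm tr}(D\Sigma_1D\Sigma_2)\le CN^{2\theta+2a}/n^2\le CN^{-2p}.
\]
Since $\tilde W-W(f)=-\rho_w(N)+(Df,X_1+X_2)+(DX_1,X_2)$, we obtain
\[
|\tilde W-W(f)|_2\le C\left(N^{-p}+n^{-1/2}\|Df\|_*\right). \tag{26}
\]

For $q\in\Pi_{2M}$ with $M\le N$, splitting at $\delta=1/M$ and using (14) gives
\[
\|q\|_*^2\le C\|q\|^2\Big(M^a+M^{2-a}\int_0^{2/M}\frac{t^{1-a}\,dt}{(t+1/N)^a}\Big)\le C\|q\|^2M^{2-a}A_M.
\]
Here $A_M=N^{2a-2}$ if $a>1$, and $A_M=\log(4N/M)$ if $a=1$. Apply this to the blocks of $Df$ and use the Cauchy--Schwarz inequality:
\[
\|Df\|_*^2\le C\sum_{M\le N,\ M\ {\rm dyadic}}M^{2(\theta+1+\alpha-s)}A_M.
\]
Note that $A_1/n\asymp\ell_n^2$. The sum divided by $n$ has order $N^{-2p}$, $\ell_n^2\log n$ or $\ell_n^2$, according as $\theta+1+\alpha-s$ is positive, zero or negative. With (26), this proves the upper bound in (11).

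{\it Lower bound.} Lemma 5 with $y=1$ gives $r_n(s)\ge cN^{-p}$. Next put
\[
h=N^{-s}h_1\quad(a>1),\qquad h=\frac{N^{-s}}{\sqrt{\log N}}\sum_{j\le\sqrt N}\frac{h_j}j\quad(a=1).
\]
In both cases $h\ge0$, and Lemma 4 and (20) give
\[
\|h\|_s\le C,\qquad \sum_ih^2(x_i)\le C,\qquad \int h\gamma\,dx\asymp\ell_n.
\]
So (22) with $u=1$ gives $r_n(s)\ge c\ell_n$.

If $s=\theta+1+\alpha$, take instead
\[
u=(\log N)^{-1/2}\sum_{k\le N^{1/3}}k^{-\alpha-3/2}\phi_k.
\]
Then $\|u\|_{s-\theta}\le C$. The support of $h$ lies in $t\le2N^{-1/2}$, where (12) gives $u\ge c\sqrt{\log N}$ for large $N$. Now (22) gives $r_n(s)\ge c\ell_n\sqrt{\log n}$. \hfill$\Box$

\section{Concluding remarks, applications}

{\bf 1.} The analysis in \cite{OS} rests on the constant $K(\gamma)=(2\pi)^{-1}\int\gamma/\delta\,dx$, which is finite exactly when $\alpha>-1/2$. Theorem 4 shows that this condition cannot be dropped if root-$n$ accuracy is wanted. The threshold $\alpha>-1/4$ is the stronger condition $K(\gamma^2)<\infty$.

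The sketch of proof in \cite{OS} treats the empirical coefficients as asymptotically independent. Their covariances are in fact asymptotically proportional to $\int\phi_k\phi_l\gamma^2dx$. This matrix is not diagonal unless $\gamma$ is constant. The fluctuations of a quadratic statistic depend on its Hilbert--Schmidt norm, which is where $\gamma^2$ enters.

\vspace{2mm}
{\bf 2.} Section 2 of \cite{OS} also asks for a uniformly bounded polynomial system, a property that the Jacobi systems adopted there do not have. Theorem 2 concerns the bound (1) for those Jacobi systems.

\vspace{2mm}
{\bf 3.} We have not determined sharp constants, or the adaptive rate for $\alpha\le-1/2$. When $s<1+\alpha$, the signals that produce the term $n^{-p/2}$ in (6) are not bounded uniformly in $n$. We make no claim about that term on classes with an additional uniform bound.

\vspace{2mm}
{\bf 4.} In diagnostics based on the energy, the weight is chosen by the user. All exponents in $(-1/4,0]$ give the same minimax and adaptive rates as the constant weight, each on its own ellipsoid. For $-1/2<\alpha<-1/4$, root-$n$ accuracy requires $s\ge\theta+|\alpha|$. For $\alpha\le-1/2$, no finite smoothness is enough.

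\end{document}
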